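# Stale Ratings Limit Incentivized Exploration of Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a non-stationary multi-armed bandit in which a principal pays myopic agents the rating gap between their greedy choice and the recommended arm, and payments inflate the agents' feedback. Neither the inflation nor the non-stationarity alone prevents learning. We show that together they can: if ratings average all past feedback, one breakpoint forces linear regret on every policy, whatever its budget. If ratings have memory $\tau$, each breakpoint costs order $\tau$. When the inflation is an unknown polynomial of degree $d$ in the payment, the minimax regret under lifetime ratings and a fixed number of breakpoints is $\tilde\Theta(T^{2d/(2d+1)})$. Under discounted ratings and a mild gap condition it is $\tilde\Theta(\sqrt T+\tau^{2d/(2d+1)})$ for $\tau\ge\sqrt T$.

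## I. Introduction

In the multi-armed bandit (MAB) problem, a decision maker repeatedly chooses among arms of unknown quality and must balance exploration against exploitation. On an online platform, the party that benefits from exploration (the principal) does not pull the arms. Customers (the agents) do, and they prefer the best-rated product. The principal can direct them elsewhere by paying the difference in ratings [1]. Paid customers, however, leave kinder reviews. Liu et al. [2] call this *reward drift* and show that logarithmic regret remains achievable when rewards are stationary.

Chakraborty and Chen [3] extend the model to changing rewards. They give regret bounds of $\tilde O(\sqrt{\beta T})$ with $\beta$ breakpoints and $\tilde O(V^{1/3}T^{2/3})$ with variation budget $V$. These are the optimal rates without drift, which suggests that drift costs nothing. Their protocol [3, Algorithm 3] is stated with the average of all past feedback. In their analysis, however, the agents use the same discounted, windowed or restarted average as the principal's algorithm.

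The difference matters. Consider a restaurant that earned thousands of excellent reviews and then lost its chef. It stays at the top of the list for a long time. During that time every visit to a rival must be subsidized, so every review of a rival is inflated. The platform can see that something has changed, but it cannot tell whether the rivals are now better. This leads to our question: *Can the principal learn faster than the ratings forget?*

**Contributions.** We let the ratings have their own memory $\tau$, and we allow the principal any policy and unlimited total compensation. Table I summarizes the results.

Under the drift assumption of [2], [3], the answer is no. Every policy has worst-case regret $\Omega(\min\{T,\beta\tau\})$, or $\Omega(\min\{T,V\tau\})$, under each rating rule in [3]. The memories used in [3] are therefore, up to logarithms, the longest for which its regret rates are possible.

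If the drift has a known parametric form, the principal can do better by learning it from the slow movement of the ratings. Our main result determines how much better. For example, a single unknown slope raises the minimax regret under lifetime ratings from $\tilde\Theta(T^{1/2})$ to $\tilde\Theta(T^{2/3})$.

*Table I. Minimax regret up to logarithms in the abruptly-changing (AC) and continuously-changing (CC) environments. The number of arms, the Lipschitz constant and $d$ are fixed.*

| Environment | Drift | Ratings | Regret | Theorems |
|---|---|---|---|---|
| AC, small fixed gap | Lipschitz | window, $\tau\ge\sqrt{T/\beta}$ | $\min\{T,\beta\tau\}$ | 1, 2 |
| CC | Lipschitz | window, $\tau\ge (T/V)^{2/3}$ | $\min\{T,V\tau\}$ | 3 |
| AC, fixed $\beta\ge1$ | degree $d$ | lifetime | $T^{2d/(2d+1)}$ | 4, 5 |
| AC, fixed $\beta\ge2$, gap $1/\log T$ | degree $d$ | discounted, $\tau\ge\sqrt T$ | $\sqrt T+\tau^{2d/(2d+1)}$ | 4, 6 |

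**Related Work.** Paid exploration was studied in a Bayesian model in [4] and in the present frequentist model in [1]. Drift was introduced in [2], which notes that lower bounds specific to it were unknown. The extensions to changing rewards [3] and to metric spaces of arms [5] obtain the drift-free regret exponents. To our knowledge, no earlier result shows that drift changes the minimax exponent in the model of [3].

Other kinds of biased feedback are known to hinder learning [6], [7]. The closest result is that of Gaucher, Carpentier and Giraud [8], who obtain a $T^{2/3}$ rate for stationary linear bandits with an unknown group bias. There the bias is estimated by playing costly actions from a fixed set. Here the available payments are set by the ratings, and the rate comes from how slowly they move.

Our sliding-window upper bounds combine the arguments of [9], [10] with the drift estimate of [2]. We also use Le Cam's two-point method, classical polynomial extrapolation, and the majority selection of Nemirovski and Yudin [11].

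Section II gives the model and Section III states the results. All proofs are in the Appendix.

## II. Preliminaries

### A. Non-stationary MAB Problem

There are $K\ge2$ arms and $T\ge K$ rounds. The rewards $X_t(a)\in[0,1]$ are independent, with distributions fixed in advance and means $\mu_t(a)$. Let $\mu_t^*=\max_a\mu_t(a)$, and let $a_t$ be the arm pulled in round $t$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(\mu_t^*-\mu_t(a_t)\big).$$

An *abruptly-changing* environment changes at no more than $\beta\ge1$ breakpoints, which divide time into *segments*. It has *gap* $\Delta$ if, in every round, every suboptimal arm is at least $\Delta$ below $\mu^*_t$. A *continuously-changing* environment satisfies $\sum_t\max_a|\mu_{t+1}(a)-\mu_t(a)|\le V$ [12]. We take $V\ge1$.

### B. Incentivized Exploration

The *rating* of arm $a$ is a weighted average of its past reports $r_s$:
$$x_t(a)=\frac1{N_t(a)}\sum_{s<t,\ a_s=a}w_{t,s}\,r_s,\qquad N_t(a)=\sum_{s<t,\ a_s=a}w_{t,s}.$$
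For an integer memory $\tau\le T$, the three rules of [3] are:

- *Window:* $w_{t,s}=1$ if $t-s\le\tau$, and $0$ otherwise.
- *Discount:* $w_{t,s}=(1-1/\tau)^{t-1-s}$.
- *Restart:* $w_{t,s}=1$ if $s$ and $t$ lie in the same batch of $\tau$ rounds, and $0$ otherwise.

In each case $N_t(a)\le\tau$. *Lifetime* ratings are the window rule with $\tau=T$.

As in [1], [3], the first $K$ rounds pull arms $1,\dots,K$. Afterwards the principal chooses $a_t$ by any randomized function of the history. An unrated arm, meaning one with $N_t(a)=0$, is pulled with payment $\chi_t=0$. Otherwise the payment is
$$\chi_t=\max_{b\text{ rated}}x_t(b)-x_t(a_t).\tag{1}$$
The principal then observes only the report $r_t=X_t(a_t)+f_t(\chi_t)$.

**Assumption 1** ([2], [3]). Each drift function $f_t$ is non-decreasing and $l$-Lipschitz, with $f_t(0)=0$.

We take $0<l\le1/2$. Our lower bounds for $l=1/2$ carry over to every larger $l$. Let $\mathcal P_d$ be the set of polynomials of degree at most $d\ge1$ that satisfy Assumption 1 on $[0,1]$. The drift has *degree $d$* if $f_t=f$ for all $t$, for one unknown $f\in\mathcal P_d$. The experiments of [2] use $d=1$.

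The principal knows $T$, $\tau$, $l$, $d$, and $\beta$ or $V$. We write
$$\rho=\frac{2d}{2d+1},\qquad L=\sqrt{2\log(KT)},\qquad \|h\|=\max_{[0,1]}|h'|.$$

## III. Incentivized Exploration with Stale Ratings

### A. Lipschitz Drift in the Abruptly-Changing Environment

**Theorem 1 (Lower bound).** Fix any of the three rating rules with $\tau\ge4K$. For every policy there is an environment with at most $\beta$ breakpoints, gap $l/(1024K)$, and drift satisfying Assumption 1, on which
$$R_T\ge c\,\frac lK\min\{T,\beta\tau\}.$$
Here $c>0$ is an absolute constant. The drift function changes only at breakpoints, and for $\beta=1$ it does not change at all.

In particular, lifetime ratings and one breakpoint force linear regret. With the same ratings and a fixed gap, regret $O(\log T)$ is achievable if there is no breakpoint [2], and $\tilde O(\sqrt T)$ if there is no drift [9].

The bound is attained by Sliding-Window UCB (SWUCB). This policy pulls an unrated arm if there is one, and otherwise maximizes $x_t(a)+L/\sqrt{N_t(a)}$.

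**Theorem 2 (SWUCB regret bound).** Under window ratings with $\tau\ge K$, gap $\Delta$ and Assumption 1, SWUCB has
$$R_T=O\Big(\beta\tau+\frac{KT\log T}{\tau\Delta^2}\Big).$$

We include a proof because the corresponding bound in [3, Lemma 5] carries a factor $(l\sqrt\tau+1)^2$, which is too large for fixed $l$.

### B. Lipschitz Drift in the Continuously-Changing Environment

**Theorem 3.** Under Assumption 1 and any of the three rating rules with $\tau\ge4K$, every policy has worst-case regret at least $c(l/K)\min\{T,V\tau\}$. Under window ratings, SWUCB has regret $O\big(V\tau+T\sqrt{K\log T/\tau}\big)$.

Thus the rate $\tilde O(\sqrt{\beta T})$ requires $\tau=\tilde O(\sqrt{T/\beta})$, and the rate $\tilde O(V^{1/3}T^{2/3})$ requires $\tau=\tilde O((T/V)^{2/3})$, whenever these rates are polynomially smaller than $T$.

### C. Polynomial Drift in the Abruptly-Changing Environment

Theorem 1 uses a drift that is flat over the payments the principal can make. A nonconstant polynomial is never flat, but it can be nearly so. In $n$ rounds an established rating moves by about $n/\tau$. Over such a range, a polynomial of degree $d$ and constant size may vary by only $(n/\tau)^d$. This stays below the noise level $n^{-1/2}$ until $n\approx\tau^\rho$.

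**Theorem 4 (Lower bound).** Fix $K$, $d$, $l$ and any of the three rating rules. There are $c,\tau_0>0$ such that the following holds for $\tau\ge\tau_0$. For every policy there is an environment with one breakpoint, gap $1/\log T$ and drift of degree $d$ on which
$$R_T\ge c\,\tau^{2d/(2d+1)}/\sqrt{\log\tau}.$$

To match this bound, the principal must move the ratings deliberately and measure the response. Algorithm 1 is the basic experiment. Set
$$J=d^2+1,\qquad A=100J,\qquad Q=24KJA.$$

> **Algorithm 1: A cycle of size $\sigma$**
>
> For $a=1,\dots,K$, repeat the following $J$ times.
> 1. *Run:* pull arm $a$ for $A\sigma$ rounds (the *burst*). Algorithm 2 may then extend the run.
> 2. *Snapshot:* pull each arm $\sigma$ times.

A polynomial $\tilde g\in\mathcal P_d$ *fits* the cycle if there are numbers $\nu(b)$ with the following property. In every snapshot and for every arm $b$, the mean of $r_t-\tilde g(\chi_t)$ over the pulls of $b$ is within $\delta=L/\sqrt\sigma$ of $\nu(b)$.

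Small gaps require an accurate estimate of $f$, and hence long runs, which are affordable only on nearly optimal arms. Algorithm 2 therefore gives each run a regret allowance $B$. The key fact is that the arms cannot all exhaust their allowances without moving the ratings enough to halve the error in $f$.

> **Algorithm 2: Calibration with regret allowances (lifetime ratings)**
>
> Set $\sigma=\lceil(LT^d)^{2/(2d+1)}\rceil$, $q=\lceil T/\sigma\rceil$, $B=450KJA\sigma$ and $g=0$. Pull each arm $Q\sigma$ times. Then, for phases $\epsilon=\frac12,\frac14,\dots$:
> 1. Set $\lambda=3A\sigma/(\epsilon T)$. Perform $2\beta+1$ cycles of size $\sigma$, with runs extended as described below.
> 2. For each cycle, record a polynomial that fits it, or $0$ if none does.
> 3. Replace $g$ by a recorded polynomial that is within $\epsilon/3$ in $\|\cdot\|$ of at least $\beta+1$ of the records, if there is one.

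A run of arm $a$ is extended by *strides*. A stride pulls $a$ for $q$ rounds and then pulls each arm once. We call these last $K$ pulls *probes*. With $r^b$ and $\chi^b$ denoting the report and payment at the probe of $b$, let
$$Z(b)=\big(r^b-g(\chi^b)\big)-\big(r^a-g(\chi^a)\big)+\epsilon|\chi^b-\chi^a|.$$
After the burst and after each stride, the run ends if either of the following holds:

- **(i)** The rating of $a$ is at least $\lambda$ away from its value at the end of every earlier run of $a$ in this cycle.
- **(ii)** For some $b$, the sum of $qZ(b)$ over some consecutive strides of this run is at least $B$.

**Theorem 5 (Algorithm 2 regret bound).** Under lifetime ratings and drift of degree $d$, with no gap assumption, Algorithm 2 has
$$R_T=O\big(\beta K^2d^6\,T^{2d/(2d+1)}\log^{4/3}T\big).$$

For shorter memories, we calibrate only when a rating is visibly stale. Let $\Delta=1/\log T$ and
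$$\lambda(\sigma)=A\Big(\frac{12L}{\Delta\sqrt\sigma}\Big)^{1/d}.$$
Let $\sigma_i=2^i\sigma_0$, where $\sigma_0$ is the least integer with $300K^2J\sum_{i\ge0}\lambda(\sigma_i)\le\Delta/32$. Let $I$ be the least index with $A\sigma_I\Delta/(16\tau)\ge\lambda(\sigma_I)$.

> **Algorithm 3: Calibration on demand (discounted ratings)**
>
> Repeat the following.
> 1. *Check:* pull each arm $P=\lceil Q\sigma_0/\Delta\rceil$ times, then take a snapshot of size $\sigma_0$.
> 2. If $2\beta+1$ audits have been made, choose a recorded $g$ within $\Delta/6$ of at least $\beta+1$ of the records (or $g=0$ if there is none). Select the arm with the largest snapshot mean of $r_t-g(\chi_t)$.
> 3. Otherwise, if every arm's mean report in the snapshot is within $\Delta/4$ of its current rating, select a top-rated arm.
> 4. If an arm was selected, pull it $\lceil\sqrt{T/\beta}\rceil$ times. If not, *audit:* for $i=0,\dots,I$, perform $100K$ unextended cycles of size $\sigma_i$. Record a polynomial that fits all these cycles, or $0$ if none does.

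**Theorem 6 (Algorithm 3 regret bound).** Fix $K$ and $d$. Under discounted ratings with $\tau\ge\sqrt T$, drift of degree $d$ and gap $1/\log T$, Algorithm 3 has, for all large $T$,
$$R_T=\tilde O\big(\sqrt{\beta T}+\beta\tau^{2d/(2d+1)}\big).$$

**Remark 1.** Even without drift, every policy has regret $\Omega(\sqrt T)$ on some environment with at most two breakpoints and a fixed gap [9, Section 4]. Together with Theorem 4, this makes Theorem 6 tight for fixed $\beta\ge2$. The $\tilde O(\sqrt T)$ rate of [3] thus survives up to memory $T^{1/2+1/(4d)}$ and, logarithms aside, no further.

**Remark 2.** The lower bounds depend on the payment rule (1), which is the rule of [2], [3], [5]. A principal allowed to overpay could offer $1/(1-l)$ in every round. This amount always suffices and gives all arms the same drift, at the price of linear compensation. Paying exactly the rating gap loses no generality without drift [1, Fact 1], but it does here.

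## IV. Conclusion

Under Lipschitz drift, regret is governed by the memory of the ratings, and the guarantees of [3] cannot be extended to substantially longer memories. Under polynomial drift, the principal can outpace the ratings, and the optimal exponent is $2d/(2d+1)$. We have not determined the optimal dependence on $\beta$ and $K$ in Theorems 5 and 6. Matching upper bounds for polynomial drift under windows or restarts with $\tau<T$ remain open, as does the rate for polynomial drift under a variation budget.

## V. Appendix

All upper bounds use one concentration event. Let $\xi_t=X_t(a_t)-\mu_t(a_t)$. Under lifetime ratings, call every time interval *short*. Under discounting, call an interval short if it has at most $\tau/2$ rounds. If round $t$ is the $k$th pull of $a$ in a short interval starting at $t_0$, then
$$\tfrac12\big(N_{t_0}(a)+k\big)\le N_{t+1}(a)\le N_{t_0}(a)+k.\tag{2}$$

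Let $\mathcal E$ be the event that the following hold for every arm $a$:

- Over any $k$ successive pulls of $a$, or any $k$ successive probes of $a$, we have $|\sum\xi_t|\le L\sqrt k$.
- Over the pulls of $a$ in any short interval starting at $t_0>K$, we have $|\sum\xi_t/N_{t+1}(a)|\le2L/\sqrt{N_{t_0}(a)}$.

The coefficients in the second sum are predictable, and by (2) their squares sum to at most $4/N_{t_0}(a)$. By the Azuma–Hoeffding inequality, each of these at most $3KT^2$ statements fails with probability at most $2e^{-2L^2}$. Hence $\mathbb P(\mathcal E^c)\le1/T$, and $\mathcal E^c$ contributes at most $1$ to the regret. We assume $\mathcal E$ in all upper-bound proofs.

### A. Material for Theorems 1–3

*Proof of the lower bounds.* Let $n=\lfloor\tau/4\rfloor\ge\max\{K,\tau/8\}$ and $\eta=l/(1024K)$. Take $M\le\lfloor T/\tau\rfloor$ episodes. Episode $j$ starts in round $(j-1)\tau+1$ and consists of a *boom* of $n$ rounds followed by a *test* of $n$ rounds. Arm 1 has reward $1$ during booms and $1/2$ at all other times.

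Draw independent fair bits $\omega_1,\dots,\omega_M$. Bit $\omega_j$ is in force from the start of test $j$ until the next test starts, and $\omega_1$ is also in force before the first test. Arms $2,\dots,K$ have rewards uniform on an interval of length $1/128$:

- Under bit $0$, the interval is centered at $1/2+\eta$ and $f_t=0$.
- Under bit $1$, it is centered at $1/2-\eta$ and $f_t(x)=\min\{lx,2\eta\}$.

There are $2M-1$ breakpoints, the variation is at most $M$, and the gap is $\eta$. Every report on arm 1 is at least $1/2$. Every report on another arm is at most $1/2+1/128$.

Let $G_j$ be the event that arm 1 is pulled at least $n/2$ times in boom $j$. Those reports are at least $1$, and they keep weight at least $1/2$ throughout test $j$. On $G_j$, therefore,
$$x_t(1)\ge\frac12+\frac12\cdot\frac{n/4}{\tau}\ge\frac12+\frac1{64}$$
throughout the test. So arm 1 is unpaid, and every other rated arm is paid at least $1/128$. Under bit $1$ such a payment produces drift exactly $2\eta$. The law of the report then does not depend on $\omega_j$. The same holds during the first boom, when arm 1 has rating $1$.

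Fix all the other bits and couple the two values of $\omega_j$. Follow both processes to the end of test $j$ if $G_j$ holds, and to the end of boom $j$ otherwise. They can separate only at a pull of an unrated arm in episode $j$. There is at most one such pull per arm, and its two report laws have total variation distance at most $256\eta$. The histories thus agree with probability at least $1-256K\eta\ge7/8$.

Suppose they agree. If $G_j$ fails, the boom costs at least $(n/2)(1/2-\eta)\ge n\eta$. If $G_j$ holds, each test round costs $\eta$ under one of the two bits. Episode $j$ therefore costs at least $7n\eta/16$ on average over the bits. Some choice of bits gives $R_T\ge7Mn\eta/16$.

Take $M=\min\{\lfloor T/\tau\rfloor,\lceil\beta/2\rceil\}$ for Theorem 1 and $M=\min\{\lfloor T/\tau\rfloor,\lfloor V\rfloor\}$ for Theorem 3. ∎

*Proof of the SWUCB bounds.* The index rule gives $\chi_t\le L/\sqrt{N_t(a_t)}\le L$ whenever $a_t$ is rated. Consider an arm with $N$ reports in the current window. When the $k$th oldest of them was made, the previous $k-1$ were in the window. Their total drift is thus at most
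$$lL\Big(1+\sum_{k=2}^N(k-1)^{-1/2}\Big)\le3lL\sqrt N.$$

Let $\theta_t$ be the variation of the means between rounds $\max\{1,t-\tau\}$ and $t$, and suppose all arms are rated. Since drift is non-negative, an optimal arm has index at least $\mu_t^*-\theta_t$. The pulled arm has index at most $\mu_t(a_t)+\theta_t+(2+3l)L/\sqrt{N_t(a_t)}$. Hence
$$\mu_t^*-\mu_t(a_t)\le2\theta_t+4L/\sqrt{N_t(a_t)}.\tag{3}$$

Divide time into $\lceil T/\tau\rceil$ blocks of at most $\tau$ rounds. At the $k$th pull of an arm in a block, $N_t(a_t)\ge k-1$. We charge regret $1$ to each arm's first pull in a block. Summing (3) over the other pulls and using $\sum_t\theta_t\le\tau V$ proves Theorem 3.

For Theorem 2, at most $\beta\tau$ rounds have $\theta_t>0$. In the other rounds, a suboptimal pull requires $N_t(a_t)\le16L^2/\Delta^2$. Each block contains at most $K(1+16L^2/\Delta^2)$ such pulls. ∎

### B. Material for Theorem 4

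We use a simple form of the subadditivity of Hellinger distance (compare [13]). The *affinity* of two densities is $\int\sqrt{p_0p_1}$.

**Lemma 1.** Let $\mathbb P_0,\mathbb P_1$ be two laws of a finite sequence of observations. Let $1-h_t$ be the affinity of the two conditional laws of observation $t$ given the past. If $\mathbb E_0\sum_th_t\le1/128$, then $\mathbb P_0(F)-\mathbb P_1(F)\le1/2$ for every event $F$.

*Proof.* Stop just before the first observation that would make $\sum h_t$ exceed $1/32$. By backward induction and $(1-x)(1-y)\ge1-x-y$, the stopped laws have affinity at least $31/32$. Their total variation distance is therefore at most $\sqrt{1-(31/32)^2}\le1/4$. By Markov's inequality, stopping occurs with $\mathbb P_0$-probability at most $1/4$. ∎

*Proof of Theorem 4.* Let $n=\lfloor\tau/4\rfloor$, $n'=\lfloor\tau^\rho\rfloor$ and $u=4n'/n$. Take $\tau$ large enough that $n\ge K$ and $u\le1/8$. Let $\mu=1/2-l/4$ and $0<\eta\le l/(4d)$.

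Let $\xi$ have density $\varphi(z)=8\cos^2(4\pi z)$ on $[-1/8,1/8]$. Since $\int((\sqrt\varphi)')^2=16\pi^2$, two translates of $\varphi$ at distance $z$ have affinity at least $1-80z^2$.

*The two environments.* In environment $i\in\{0,1\}$, arms $2,\dots,K$ always have rewards distributed as $\mu-i\eta+\xi$. The drift is
$$f^{(i)}(x)=lx/2+i\eta\big(1-(1-2x)^d\big),$$
which belongs to $\mathcal P_d$. In both environments, arm 1 has reward $1$ for $n$ rounds and $\mu-\eta/2$ afterwards. A report on another arm at payment $\chi\in[0,1]$ is
$$\tfrac12+\tfrac l2\big(\chi-\tfrac12\big)-i\eta(1-2\chi)^d+\xi\ \in\ \big[\tfrac18,\tfrac78\big].\tag{4}$$

Let $G$ be the event that arm 1 is pulled at least $n/2$ times in the first $n$ rounds. Observe the process up to round $n+n'$ on $G$, and up to round $n$ otherwise. All weights in this period lie in $[1/2,1]$.

Put $u_t=1-x_t(1)$. By induction, $u_t=0$ in the first $n$ rounds, $0\le u_t\le u$ in the remaining observed rounds, and arm 1 is never paid. Only the other arms carry information. By (4), their pulls have
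$$h_t\le80\eta^2(1-2\chi_t)^{2d}.$$

*The payments stay near $1/2$.* Work in environment 0 and fix an arm $b\ne1$. Let $e_k$ be its rating after $k$ pulls, minus $1/2$. If pull $k\ge2$ occurs in round $t$, then $\chi_t-1/2=-u_t-e_{k-1}$ and
$$e_k=\big(1-\alpha_k(1+l/2)\big)e_{k-1}-\alpha_k\tfrac l2u_t+\alpha_k\xi_t.$$
Here $\alpha_k=1/N_{t+1}(b)\in[1/k,\,2/(k+1)]$ is determined before the report. The coefficient of $e_{k-1}$ lies in $[0,1-1/k]$.

Write $e_k=e_k'+e_k''$, where $e'$ starts at $0$ and collects the $u_t$ terms, and $e''$ starts at $e_1$ and collects the noise terms. Induction gives $|e'_k|\le u$, with $e'_k=0$ during the first $n$ rounds. Let
$$b_k=\mathbb E_0\big[(e''_k)^2\,\mathbf 1\{\text{pull }k\text{ is observed}\}\big].$$
Then $b_1\le1$ and $k^2b_k\le(k-1)^2b_{k-1}+1$, so $b_k\le1/k$.

We have $|1-2\chi_t|\le\min\{1,\ 4u\mathbf 1\{t>n\}+2|e''_{k-1}|\}$. Considering which summand is larger gives
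$$(1-2\chi_t)^{2d}\le(8u)^{2d}\mathbf 1\{t>n\}+16(e''_{k-1})^2.$$
Also $n'(8u)^{2d}\le256^{2d}$, because $n\ge\tau/8$ and $\rho(2d+1)=2d$. Counting first pulls separately,
$$\mathbb E_0\sum_th_t\le80\eta^2\big(256^{2d}+K(17+16\log\tau)\big).$$
This is at most $1/128$ for $\eta=c'/\sqrt{\log\tau}$, where $c'>0$ depends only on $K,d,l$. The gap $\eta/2$ is at least $1/\log T$ for large $\tau$.

*The regret.* Let $F$ be the event that $G$ holds and arm 1 is pulled at most $n'/2$ times in rounds $n+1,\dots,n+n'$. The loss is at least $n'\eta/4$ on $F^c$ in environment 0, and at least $n'\eta/4$ on $F$ in environment 1. Apply Lemma 1, treating the policy's random seed as an initial observation. The two regrets sum to at least $n'\eta/8$. ∎

### C. Material Common to Theorems 5 and 6

A pull of $a$ in round $t$ replaces its rating $x$ by $(1-\alpha)x+\alpha r_t$, where $\alpha=1/N_{t+1}(a)$. Other ratings do not change. If all ratings lie in $[0,1]$, the new value is non-negative and at most $1-(1-x)(1-\alpha-\alpha l)$. Ratings and payments therefore stay in $[0,1]$ provided $N_{t+1}(a_t)\ge3/2$ for $t>K$. This is immediate for lifetime ratings, and we verify it for Algorithm 3 in Section V-E.

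Define the payment and *staleness* of each arm by
$$\chi_t(a)=\max_bx_t(b)-x_t(a),\qquad S_t(a)=\mu_t(a)+f(\chi_t(a))-x_t(a).$$
The rating of the pulled arm evolves as
$$x_{t+1}(a)-x_t(a)=\frac{S_t(a)+\xi_t}{N_{t+1}(a)}.\tag{5}$$
Within a segment, if every rating moves by at most $z$, then every payment and every staleness moves by at most $2z$. For staleness this uses $l\le1/2$.

Call a completed cycle *regular* if it lies in one segment, occupies a short interval, and starts with $N(b)\ge Q\sigma$ for every $b$. Over any subinterval of a regular cycle, the noise in (5) contributes at most $\delta$ to each rating, by (2) and $\mathcal E$.

Use the subscript $0$ for the start of the cycle. Fix $\lambda\ge A\delta$, equal to the threshold in rule (i) if runs are extended. Define
$$v=\max_b\frac{\sigma|S_0(b)|}{N_0(b)},\qquad m=\max\{\lambda,Av\},\qquad W=3KJm.$$
An arm *sweeps* if its ratings at the ends of its $J$ runs are pairwise at least $0.49m$ apart.

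In Algorithm 2 we have $q\le\sigma$, and each arm is probed at most $T/q\le\sigma$ times over the whole horizon.

**Lemma 2.** In a regular cycle:

(a) Every rating stays within $W$ of its initial value.

(b) If $Av\ge\lambda$, some arm sweeps.

(c) The true drift $f$ fits the cycle. If some arm sweeps, every fitting $\tilde g$ satisfies $\|\tilde g-f\|\le\delta(88/\lambda)^d$.

*Proof.* (a) We use induction on the round. While the claim holds, $|S_t(b)-S_0(b)|\le2W$. Consider an interval containing at most $k\sigma$ pulls of $b$, where $k\ge1$. By (2) and (5), the rating of $b$ moves over this interval by at most
$$2k(v+2W/Q)+\delta\le4km/A.\tag{6}$$

Arm $b$ is pulled at most $KJ\sigma$ times before its first run, and at most $KJ\sigma$ times after its last. By (6), each of these periods moves it by at most $Km/25$.

Now consider its own runs. A burst, together with the snapshot before it, moves the rating by at most $5m$. A stride starts within $\lambda$ of the rating at the end of an earlier run, because (i) has failed. It contains at most $2\sigma$ pulls of $b$, so it stays within $5m$ of that earlier value. By induction on the run, the $J$ runs take the rating at most $5Jm$ from where they began. The total is at most $5Jm+2Km/25<W$, which closes the induction.

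(b) Here $m=Av$. Let $a$ attain $v$. Then $|S_0(a)|\ge Qm/A=8W$. So $S_t(a)$ keeps its sign, and $|S_t(a)|\ge\frac34|S_0(a)|$ throughout. If $a$ is pulled $p$ times in the cycle, then (a) and (5) give
$$\tfrac34|S_0(a)|\,\frac p{N_0(a)+p}\le W+\delta\le\tfrac14|S_0(a)|.$$
Thus $p\le N_0(a)/2$. The staleness terms of each burst therefore sum, in absolute value, to at least
$$A\sigma\cdot\frac{\frac34|S_0(a)|}{\frac32N_0(a)}=\frac m2.$$
Between the ends of any two runs of $a$ there is a burst, and all staleness terms of $a$ have the same sign. The two ratings differ by at least $m/2-\delta\ge0.49m$.

(c) On $\mathcal E$, the drift $f$ fits with $\nu=\mu$. Let $\tilde g$ fit with numbers $\nu(b)$. Put $H=f-\tilde g$ and $c_b=\nu(b)-\mu(b)$. In each snapshot, the mean of $H(\chi_t)$ over the pulls of $b$ is within $2\delta$ of $c_b$. By the intermediate value theorem, the convex hull of those payments meets
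$$E_b=\{z\in[0,1]:|H(z)-c_b|\le2\delta\}.$$

Let $a$ sweep, and fix any $b\ne a$. Choose such points $z_j(a)\in E_a$ and $z_j(b)\in E_b$ for the snapshot after the $j$th run of $a$.

By (6), every payment moves by at most $8m/A$ during a snapshot. So $z_j(b)-z_j(a)$ is within $16m/A$ of the value of $x(a)-x(b)$ at the end of run $j$. Between the ends of the first and last runs of $a$, arm $b$ is pulled at most $J\sigma$ times, so it moves by at most $4Jm/A$. The $J$ numbers $z_j(b)-z_j(a)$ are therefore pairwise separated by at least
$$0.49m-(32+4J)m/A\ge0.29m\ge\lambda/4.$$

We may assume $H$ is not constant. Then $(H-c_b)^2-4\delta^2$ has degree at most $2d$ and a positive leading coefficient, so $E_b$ is a union of at most $d$ intervals. The same holds for $E_a$. Since $J>d^2$, two indices $j$ use the same pair of intervals. One of these intervals has length at least $w=\lambda/8$.

On that interval $|H-c|\le2\delta$, where $c$ is $c_a$ or $c_b$. Interpolate $H-c$ at $d+1$ of its points with spacing $w/d$. On $[0,1]$, the derivative of the $i$th Lagrange basis polynomial is at most $d(d/w)^d/(i!(d-i)!)$ in absolute value. Summing over $i$,
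$$\|H\|\le2\delta d\,\frac{(2d/w)^d}{d!}\le2\delta d\Big(\frac{16e}\lambda\Big)^d\le\delta\Big(\frac{88}\lambda\Big)^d.\qquad∎$$

### D. Material for Theorem 5

We may assume $\sigma\le T$, since otherwise the bound is trivial. The choice of $\sigma$ gives $\delta\le(\sigma/T)^d\le\sigma/T$, and so $\lambda\ge A\delta$.

Put $h=f-g$. In a stride of arm $a$ that lies in one segment, $Z(b)$ equals
$$\mu(b)-\mu(a)+h(\chi^b)-h(\chi^a)+\epsilon|\chi^b-\chi^a|\tag{7}$$
plus noise. Over any consecutive strides, the noise contributes at most
$$2qL\sqrt\sigma\le4T\delta\le4\sigma\tag{8}$$
in absolute value to $\sum qZ(b)$.

**Lemma 3.** If $\|f-g\|\le\epsilon\le1/2$, then some arm sweeps in every regular cycle of Algorithm 2.

*Proof.* By Lemma 2(b), we may assume $m=\lambda$. Then $B=50\epsilon WT$. An arm whose runs all end with (i) satisfied sweeps. So suppose, for a contradiction, that every arm has a run ended by (ii).

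Define
$$\hat\mu(a)=\mu(a)+h(\chi_0(a)),\qquad D_{ab}=|\chi_0(a)-\chi_0(b)|,$$
$$U(a)=\max_b\big[\hat\mu(b)-\hat\mu(a)+\epsilon D_{ab}\big]\ge0.$$
By Lemma 2(a), payments move by at most $2W$. Hence (7) is at most $U(a)+8\epsilon W$. Let $p(a)\le T$ be the number of pulls of $a$ in the cycle. Rule (ii) and (8) give $B\le p(a)U(a)+8\epsilon WT+4\sigma$, so
$$p(a)U(a)\ge40\epsilon WT\quad\text{for every arm }a.\tag{9}$$

Now let $a$ maximize $\hat\mu$, let $b$ attain $U(a)$, and put $D=D_{ab}$. Then $0\le\hat\mu(a)-\hat\mu(b)\le\epsilon D$ and $U(a)\le\epsilon D$. By the triangle inequality,
$$U(b)\le U(a)+\hat\mu(a)-\hat\mu(b)+\epsilon D=2\epsilon D.$$
Thus (9) gives $D\ge40W$ and $p(a),p(b)\ge20WT/D$.

For every arm $i$,
$$S_0(i)=\hat\mu(i)+g(\chi_0(i))+\chi_0(i)-\max_jx_0(j).$$
Since $g$ is non-decreasing, $|S_0(a)-S_0(b)|\ge D-\epsilon D\ge D/2$. So one of the two arms has $|S_0|\ge D/4$. Its staleness keeps its sign and has magnitude at least $D/4-2W\ge D/5$ throughout the cycle. All denominators in (5) are at most $T$, so its rating moves by at least
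$$\frac D5\cdot\frac{20WT}D\cdot\frac1T-\delta=4W-\delta>W.$$
This contradicts Lemma 2(a). ∎

*Proof of Theorem 5.* We first show by induction that $\|f-g\|\le\epsilon$ in every phase. This holds initially because $l\le1/2$.

At least $\beta+1$ cycles of a completed phase are regular. By Lemmas 2(c) and 3, their records are within
$$\delta(88/\lambda)^d\le\big(88\epsilon/(3A)\big)^d\le\epsilon/6$$
of $f$. Any one of them qualifies in step 3. Conversely, any polynomial that qualifies is within $\epsilon/3$ of one of them, and so within $\epsilon/2$ of $f$. This completes the induction.

A sweep requires $0.49\lambda\le1$, and hence $\epsilon\ge1/T$. At most $\log_2T$ phases are therefore completed, and the number of runs is
$$M\le(2\beta+1)KJ(1+\log_2T).$$

Fix a run of $a$ and a segment, and suppose $k$ complete strides of the run lie in the segment. Let $b$ be optimal there. Since $\|h\|\le\epsilon$, expression (7) is at least $\mu(b)-\mu(a)$. Rule (ii) failed for the first $k-1$ of these strides, so by (8),
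$$q(k-1)\big(\mu(b)-\mu(a)\big)\le B+4\sigma.$$
Apart from probes, the $k$ strides thus cost at most $B+5\sigma$. There are at most $M+\beta$ pairs of a run and a segment that meet.

The remaining costs are as follows:

- At most $\beta+1$ strides are cut by a breakpoint or by the horizon. Apart from probes, each costs at most $\sigma$.
- All probes together cost at most $K\sigma$.
- Bursts and snapshots cost at most $M(A+K)\sigma$.
- Initialization costs at most $K+KQ\sigma$.

The total is $O(\beta K^2J^3\sigma\log T)$. Since $\sigma=O(T^\rho\log^{1/3}T)$, the theorem follows. ∎

### E. Proof of Theorem 6

For fixed $K$ and $d$, the numbers $\sigma_0$ and $P$ are polylogarithmic in $T$, and $\sigma_I=\tilde O(\tau^\rho)$. A check followed by an audit therefore lasts $\tilde O(\tau^\rho)$ rounds. Since $\tau\ge\sqrt T$, this is at most $\tau/4$ for large $T$.

During the first check, each arm's initial report keeps weight at least $1/2$. Afterwards, each arm always has at least $P$ reports from the last $2\tau$ rounds, each of weight at least $1/16$. So $N_{t+1}(a_t)\ge3/2$ for $t>K$, and ratings stay in $[0,1]$.

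*Checks.* Consider a check with no breakpoint. During its snapshot, $N(b)\ge P/2$ for every $b$, so each rating moves by at most $4\sigma_0/P\le4\Delta/Q$. Also $\lambda(\sigma_0)\le1$ implies $L/\sqrt{\sigma_0}\le\Delta/2400$. At the end of the check, each arm's mean report minus its rating is therefore within $\Delta/8$ of its staleness.

If step 3 selects an arm $a$, then $|S(b)|\le3\Delta/8$ for all $b$. Arm $a$ is top-rated and so has zero payment. For every $b$,
$$\mu(a)\ge x(a)-\tfrac38\Delta\ge x(b)-\tfrac38\Delta\ge\mu(b)-\tfrac34\Delta.$$
By the gap assumption, $a$ is optimal. If instead an audit begins, some arm has $|S(b)|\ge\Delta/8$.

*Audits.* Consider a check and the following audit, with no breakpoint in either. Cycles of size $\sigma_0$ start with $N(b)\ge P/2\ge Q\sigma_0$ for all $b$. Cycles of size $\sigma_{i+1}$ start with $N(b)\ge\frac12\cdot100KJA\sigma_i\ge Q\sigma_{i+1}$. All cycles are thus regular. Since $\lambda(\sigma_i)\ge AL/\sqrt{\sigma_i}$, Lemma 2 applies with $\lambda=\lambda(\sigma_i)$.

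Suppose $Av<\lambda$ in every cycle. By Lemma 2(a), every rating moves by at most $300K^2J\sum_i\lambda(\sigma_i)\le\Delta/32$ during the audit. The stale arm then still has $|S(b)|\ge\Delta/16$ at the start of the last cycle. Since $N(b)\le\tau$, that cycle has
$$Av\ge A\sigma_I\Delta/(16\tau)\ge\lambda(\sigma_I),$$
a contradiction.

So $Av\ge\lambda$ in some cycle. By Lemma 2(b) and (c), the audit's record is within $\delta(88/\lambda)^d\le\Delta/12$ of $f$.

At least $\beta+1$ of the $2\beta+1$ audits are free of breakpoints in this sense. The polynomial $g$ in step 2 therefore exists and satisfies $\|g-f\|\le\Delta/4$. Because $g(0)=f(0)=0$, also $|g-f|\le\Delta/4$ on $[0,1]$. In any later check without a breakpoint, the corrected means have error less than $\Delta/2$, and step 2 selects an optimal arm.

*Regret.* There are at most $\sqrt{\beta T}+2\beta+2$ checks, each of polylogarithmic length. There are at most $2\beta+1$ audits, each of length $\tilde O(\tau^\rho)$. A selected arm incurs regret only if a breakpoint falls in its check or in the pulls that follow, which costs at most $\beta\lceil\sqrt{T/\beta}\rceil$ in total. The sum is $\tilde O(\sqrt{\beta T}+\beta\tau^\rho)$. ∎
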